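\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\len}{\operatorname{len}}

\title{Tight Bounds on the Adaptivity Gap of Influence Maximization under General Seeding Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{influence maximization}, one chooses seed nodes in a network so as to maximize the expected size of the cascade that they start. The \emph{adaptivity gap} under \emph{full-adoption feedback} measures how much is gained by watching the cascade of each seed before choosing the next one. It has been studied for cardinality and matroid constraints on the seeds, but a campaign may face very different restrictions, such as a travel budget. When the chosen items have independent outcomes, the form of the constraint hardly matters: the gap is at most $2$ for all of them. We show that this is false for cascades, and we determine by how much.

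Our main result is that the adaptivity gap of the independent cascade model under general constraints is $\Theta(\log k)$, where $k$ is the largest size of a feasible seed set. The upper bound is $1+16\ln(k+1)$. It holds for every graph and every constraint, it remains true if the edges leaving each node are arbitrarily correlated, and $k$ can be replaced by the number of rounds of feedback. The lower bound holds for in-arborescences with a travel budget. On these instances, polynomially many rounds of feedback are needed to obtain a constant fraction of the adaptive optimum. As an application, we iterate the upper bound and show that the logarithm disappears for cardinality and matroid constraints.

The proof explores the network backwards from a target node, and charges the overlap between different rounds to the entropy of the round in which the target is activated.
\end{abstract}

\section{Introduction}

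A campaign that wants to spread a product or a message through a social network can contact only some of its members, the \emph{seeds}, and must rely on word of mouth to reach the others. Choosing the seeds so as to maximize the expected number of nodes reached is the Influence Maximization (IM) problem~\cite{DR01,KKT03}. Its standard diffusion model is the Independent Cascade (IC) model, in which every edge transmits influence independently with a known probability.

Golovin and Krause~\cite{GK11} proposed choosing the seeds \emph{adaptively}. Under \emph{full-adoption feedback}, the campaign waits for each cascade to end and inspects it before selecting another seed. Waiting and observing are expensive, so one would like to know what they are worth. This is measured by the \emph{adaptivity gap}, the worst-case ratio between the best adaptive and the best non-adaptive spread.

When the only constraint is a bound $k$ on the number of seeds, Chen and Peng~\cite{CP19} proved that the gap is constant on arborescences. D'Angelo, Poddar, and Vinci~\cite{DPV} improved the constant for in-arborescences and proved the bound $\lceil n^{1/3}\rceil$ for all graphs on $n$ nodes. Recently, de Azevedo and Hennebelle~\cite{AH26} obtained the upper bounds $O(\log n/\log\log n)$ for all graphs, $5\sqrt{k}$ for undirected graphs, and $2$ for bi-directed forests. They also proved a lower bound of $(3+\sqrt5)/2$, and extended the bound for undirected graphs to matroids.

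These upper bounds depend on the freedom to exchange one seed for another, and many campaigns do not have it. In door-to-door marketing, for example, the seeds must lie on a short tour~\cite{ZV16}, so the cost of a seed depends on which other seeds are chosen. In stochastic probing, where items have independent outcomes, such restrictions do not change the picture: for monotone submodular objectives the gap is at most $2$ under every prefix-closed constraint~\cite{GNS17,BSZ19}. Cascades are not independent, because they run through a common random graph. Is feedback on cascades also worth only a constant factor, whatever the constraint?

In this paper we show that it is not, and we determine the order of the gap. Let $AG(k)$ be the largest gap over all influence graphs and all constraints whose feasible sets have at most $k$ nodes. We prove that
\[
\frac{\lfloor\log_2 k\rfloor}{112}\ \le\ AG(k)\ \le\ 1+16\ln(k+1).
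\]
As a function of the number of nodes, the gap is $\Theta(\log n)$. To our knowledge, no super-constant lower bound was known in the IC model for any constraint, and no upper bound better than the trivial bound $k$ was known for general constraints.

The upper bound (Theorem~\ref{thm:upper}) is stronger than stated above in three ways. It applies to each node separately. It requires independence only between edges that leave different nodes. Finally, it depends only on the number $r$ of rounds of feedback, however many seeds are placed in a round.

The lower bound (Theorem~\ref{thm:lower}) uses an in-arborescence and a travel budget. Thus the gap is unbounded on a class of graphs where it is at most $2$ under a cardinality constraint. The two bounds together show that, with a travel budget, $n^{\Omega(1)}$ rounds may be needed to obtain a constant fraction of the adaptive optimum (Corollary~\ref{cor:rounds}).

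Since the upper bound is logarithmic in the number of rounds, it can be applied to itself. We use this to show that every adaptive policy is within a constant factor of a random seed set that uses no node more often than the policy does (Theorem~\ref{thm:closure}). Hence the gap is constant for cardinality and matroid constraints, in the same general diffusion model. A large gap is possible only for constraints under which fractional solutions cannot be rounded without a large loss.

\subsection*{Related Work}

\paragraph{Influence Maximization.} Kempe, Kleinberg, and Tardos~\cite{KKT03} proved that the spread is monotone and submodular. Maximizing such functions under a travel budget was studied by Chekuri and P\'al~\cite{CP05} and, with IM as an application, by Zhang and Vorobeychik~\cite{ZV16}. By our upper bound, a non-adaptive $\beta$-approximation under any constraint is also an $O(\beta\log k)$-approximation to the best adaptive policy. Exploring the graph backwards from a target is the basis of the algorithm of Borgs et al.~\cite{BBCL14}; we use it only in the analysis. Under a cardinality constraint, Esfandiari, Karbasi, and Mirrokni~\cite{EKM21} showed that $O(\log n\log k)$ rounds give a constant fraction of the adaptive optimum. Corollary~\ref{cor:rounds} rules out such a result for travel budgets.

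\paragraph{Adaptivity Gaps.} For independent items and a matroid constraint, the gap is $e/(e-1)$~\cite{AN16}. Gupta, Nagarajan, and Singla~\cite{GNS16,GNS17} treated general constraints by simulating the adaptive policy and committing to the choices made in the simulation. Bradac, Singla, and Zuzic~\cite{BSZ19} showed that this \emph{random-walk strategy} loses a factor of at most $2$. We use the same strategy, but its analysis for independent items does not apply to cascades. For IM, the gap under myopic feedback is studied in~\cite{PC19}, and the gap between the adaptive and non-adaptive greedy algorithms in~\cite{CPST20}. The closest works to ours are~\cite{DPV} and~\cite{AH26}. In particular, the auxiliary policy of Section~\ref{sec:matroid}, which repeatedly seeds a good batch in the remaining graph, is of the same kind as the depletion policy of~\cite{AH26}.

\subsection*{Organization of the Paper}
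Section~\ref{sec:prel} defines the model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound. Section~\ref{sec:matroid} contains the application to matroids, and Section~\ref{sec:future} lists open questions. We have not optimized the constants.

\section{Preliminaries}\label{sec:prel}

\paragraph{Cascade Model.} An \emph{influence graph} $G$ consists of a set $V$ of $n$ nodes and mutually independent random \emph{out-sets} $N_u\subseteq V$, one for each $u\in V$. The \emph{live-edge graph} $L$ has the edges $(u,w)$ with $w\in N_u$. A seed set $S$ activates the set $R(S,L)$ of nodes reachable from $S$ in $L$, including $S$ itself. Its \emph{spread} is $\sigma(S):=\E|R(S,L)|$. The function $\sigma$ is an average of coverage functions, so it is monotone and submodular.

In the \emph{IC model}, each $w$ belongs to $N_u$ independently with a probability $p_{uw}$. Our lower bound is in this model. Our upper bounds allow each $N_u$ to have an arbitrary distribution. These are the locally dependent random graphs of Kuulasmaa~\cite{Kuu82}. They include SIR epidemics with random infectious periods, and processes in which every node informs a fixed number of random neighbors. They do not include the linear threshold model.

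\paragraph{Adaptive Influence Maximization.} An \emph{$r$-round policy} $\pi$ selects a batch of seeds, possibly empty, in each of $r$ rounds. After each round the cascade runs to completion, and the policy observes the out-sets of all active nodes. The policy may use private random bits. We write $S_\pi$ for the union of its batches, and put $\sigma(\pi):=\E|R(S_\pi,L)|$.

The observed out-sets determine the set reached by each seed, which is the feedback used in~\cite{DPV}. The policy in our lower bound only needs to know which nodes are active. So all our results hold under either convention.

\paragraph{Seeding Constraints.} A \emph{constraint} is any family $\F\subseteq 2^V$ that contains a non-empty set. Its \emph{rank} is $\max_{S\in\F}|S|$. A policy is \emph{feasible} if $S_\pi\in\F$ with probability one. Rounds without a new seed can be skipped, so under a constraint of rank $k$ we may assume that a feasible policy has $k$ rounds.

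A \emph{routing constraint} is given by a metric on $V$ and an additional depot, together with a travel budget. A set is feasible if some closed tour from the depot visits it within the budget.

\paragraph{Adaptivity Gap.} Let $OPT_N(G,\F):=\max_{S\in\F}\sigma(S)$, and let $OPT_A(G,\F)$ be the largest spread of a feasible policy. We define
\[
AG(k):=\sup\left\{\frac{OPT_A(G,\F)}{OPT_N(G,\F)}\ :\ G\text{ is an influence graph and $\F$ has rank at most }k\right\}.
\]

\section{Adaptivity Gap for General Constraints}\label{sec:upper}

Let $\pi$ be a policy and $\varepsilon\in(0,1]$. The \emph{$\varepsilon$-replay} of $\pi$ is the following random set $T_\varepsilon$. Simulate $\pi$ on an independent copy $L'$ of $L$, keep the batch of each round independently with probability $\varepsilon$, and take the union of the kept batches. This set is independent of $L$, so it is a non-adaptive choice. The case $\varepsilon<1$ is needed only in Section~\ref{sec:matroid}.

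\begin{theorem}\label{thm:upper}
For every influence graph, every $r$-round policy $\pi$, every $\varepsilon\in(0,1]$, and every node $v$,
\begin{equation}\label{eq:main}
\PP[v\in R(T_\varepsilon,L)]\ \ge\ \frac{\PP[v\in R(S_\pi,L)]}{1/\varepsilon+16\ln(r+1)}.
\end{equation}
In particular, if $\pi$ is feasible for $\F$, then $\sigma(\pi)\le(1+16\ln(r+1))\,OPT_N(G,\F)$. Hence $AG(k)\le 1+16\ln(k+1)$.
\end{theorem}

We will count the replayed batches that reach $v$ while avoiding the nodes that were already active in the simulation. For $\varepsilon=1$, the mean of this count is exactly the probability that $\pi$ activates $v$. The difficulty is that many batches may succeed in the same live-edge graph. The main step is therefore to bound the expected number of successful \emph{pairs}.

We first fix some notation. Let $\pi$ be deterministic, and extend it arbitrarily to observations of probability zero, so that it can be run on every directed graph on $V$. A \emph{history} $\tau$ records the situation at the start of a round: the number of the round, the set $R_\tau$ of active nodes, and their out-sets. These out-sets are all contained in $R_\tau$. Let $A_\tau$ be the batch chosen at $\tau$.

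The histories form a rooted tree $\T$ with $r$ levels. We write $\rho\prec\tau$ if $\rho$ is a proper ancestor of $\tau$; in this case $R_\rho\cup A_\rho\subseteq R_\tau$. For $\tau\in\T$ and $K\subseteq V$ we define:
\begin{itemize}
\item $H_\tau$, the event that the run of $\pi$ on $L$ visits $\tau$. It occurs exactly when $L$ agrees with the out-sets recorded in $\tau$, so it depends only on $(N_u)_{u\in R_\tau}$.
\item $C_\tau$, the set of nodes reachable in $L$ from $A_\tau\setminus R_\tau$ along paths that avoid $R_\tau$. It depends only on $(N_u)_{u\notin R_\tau}$, and it is defined whether or not $H_\tau$ occurs.
\item $E_\tau(K)$, the event that $C_\tau\cap K\neq\emptyset$.
\item $\T_K:=\{\tau\in\T: R_\tau\cap K=\emptyset\}$. This set is closed under taking ancestors.
\end{itemize}
In the proof the policy stays fixed, while the target set $K$ and the law of $L$ change. A \emph{product law} is any law $P$ of $L$ under which the out-sets are independent.

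\begin{claim}\label{cl:first}
The events $H_\tau\cap E_\tau(K)$, for $\tau\in\T_K$, partition the event that $\pi$ activates a node of $K$. Under a product law $P$ they have probabilities $P(H_\tau)P(E_\tau(K))$. In particular, for every $\rho\in\T_K$,
\[
\sum_{\tau\in\T_K,\ \tau\succeq\rho}P(H_\tau)P(E_\tau(K))\le P(H_\rho).
\]
\end{claim}
\begin{proof}
On $H_\tau$ no live edge leaves $R_\tau$, so $C_\tau$ is the set of nodes newly activated in the round played at $\tau$. For $\tau\in\T_K$, the event $H_\tau\cap E_\tau(K)$ therefore says that $K$ is first reached at $\tau$. The events $H_\tau$ and $E_\tau(K)$ depend on disjoint families of out-sets. Finally, $H_\tau\subseteq H_\rho$ when $\tau\succeq\rho$.
\end{proof}

The next lemma says that a cascade which misses $K$ cannot help a later batch to reach $K$.

\begin{lemma}\label{lem:screen}
Let $P$ be a product law, $u\notin K$, and $\rho\prec\tau$. Put $B_\rho:=E_\rho(K\cup\{u\})\setminus E_\rho(K)$. Then
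\[
P(B_\rho\cap E_\tau(K))\le P(B_\rho)\,P(E_\tau(K)).
\]
\end{lemma}
\begin{proof}
The event $B_\rho$ is the disjoint union of the events $\{C_\rho=X\}$ with $u\in X$ and $X\cap K=\emptyset$. Fix such a set $X$. The event $\{C_\rho=X\}$ depends only on the out-sets of the nodes of $X$, and it forces them to be contained in $X\cup R_\rho\subseteq X\cup R_\tau$.

On this event, a live path that avoids $R_\tau$ and meets $X$ stays in $X$, so it does not end in $K$. Thus $E_\tau(K)$ requires a live path from $A_\tau$ to $K$ that avoids $R_\tau\cup X$. The existence of such a path is independent of $\{C_\rho=X\}$ and has probability at most $P(E_\tau(K))$. Summing over $X$ proves the lemma.
\end{proof}

We also need a form of Hardy's inequality on trees, which is a version of the dual of Doob's maximal inequality (see~\cite{BDG72}). We include its short proof.

\begin{lemma}\label{lem:hardy}
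Suppose that the vertices of a finite rooted tree carry numbers $\mu_\tau,d_\tau\ge0$ and $w_\tau>0$ such that $\sum_{\tau\succeq\rho}\mu_\tau w_\tau\le2\mu_\rho$ for every $\rho$. Then
\[
\sum_{\rho\preceq\tau}\mu_\tau d_\rho d_\tau\le 4\sum_\tau\mu_\tau\frac{d_\tau^2}{w_\tau},
\]
where the first sum is over pairs $(\rho,\tau)$.
\end{lemma}
\begin{proof}
Put $t_\tau:=\sum_{\rho\preceq\tau}d_\rho$, so that the left-hand side is $Z:=\sum_\tau\mu_\tau d_\tau t_\tau$. Since $t_\tau^2\le2\sum_{\rho\preceq\tau}d_\rho t_\rho$, we have
\[
\sum_\tau\mu_\tau w_\tau t_\tau^2\le2\sum_\rho d_\rho t_\rho\sum_{\tau\succeq\rho}\mu_\tau w_\tau\le4Z.
\]
The Cauchy--Schwarz inequality now gives $Z^2\le4Z\sum_\tau\mu_\tau d_\tau^2/w_\tau$.
\end{proof}

Our potential is built from a smoothed version of $x\ln(1/x)$. For $x\in[0,1]$, let
\[
\phi(x):=\Big(1+\frac1r\Big)\,x\ln(1+r)-\Big(x+\frac1r\Big)\ln(1+rx).
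\]
Then $\phi(0)=\phi(1)=0$ and $\phi'(0)=(1+1/r)\ln(1+r)-1\le\ln(1+r)$. Differentiating again and using concavity, we get
\begin{equation}\label{eq:phi}
\phi''(x)=-\frac1{x+1/r}\qquad\text{and}\qquad 0\le\phi(x)\le x\ln(1+r).
\end{equation}
For a product law $P$ and a set $K\subseteq V$, define the \emph{overlap} and the \emph{entropy} by
\begin{align*}
\Pi(P,K)&:=\sum_{\rho,\tau\in\T_K,\ \rho\prec\tau}P(H_\tau)\,P\big(E_\rho(K)\cap E_\tau(K)\big),\\
\Phi(P,K)&:=\sum_{\tau\in\T_K}P(H_\tau)\,\phi\big(P(E_\tau(K))\big).
\end{align*}
Informally, $\Phi$ measures the uncertainty about the round in which $K$ is first reached. The following lemma is the core of the proof. We reveal whether one more node has a live edge into $K$, and show that the expected decrease in overlap is paid for by the expected decrease in entropy.

\begin{lemma}\label{lem:key}
For every product law $P$ and every $K\subseteq V$, we have $\Pi(P,K)\le8\,\Phi(P,K)$.
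\end{lemma}
\begin{proof}
Call a node $u\notin K$ \emph{undecided} if $P(N_u\cap K\ne\emptyset)>0$. We use induction on $|V\setminus K|$ and, for a fixed $K$, on the number of undecided nodes.

Suppose that no node is undecided. Then almost surely no live edge enters $K$ from outside. If $\rho\prec\tau\in\T_K$, then $A_\rho\subseteq R_\tau$ is disjoint from $K$, so $P(E_\rho(K))=0$. Hence $\Pi(P,K)=0\le8\,\Phi(P,K)$.

Otherwise, fix an undecided node $u$. Let $O$ be the event $\{N_u\cap K\neq\emptyset\}$, and put
\[
p:=P(O),\qquad K^+:=K\cup\{u\},\qquad E_\tau:=E_\tau(K),\qquad E_\tau^+:=E_\tau(K^+).
\]
Call a history $\tau\in\T_K$ \emph{early} if $u\notin R_\tau$, and \emph{late} otherwise. The early histories are exactly those in $\T_{K^+}$. We use two observations.
\begin{itemize}
\item[(a)] If $\tau$ is early, then neither $H_\tau$ nor $E^+_\tau$ depends on $N_u$; for $E_\tau^+$, stop a path when it first meets $K^+$. Moreover $E_\tau\subseteq E^+_\tau$, and these two events coincide on $O$.
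\item[(b)] If $\tau$ is late, then $E_\tau$ does not depend on $N_u$. Moreover $H_\tau$ is disjoint from $O$, since it forces $N_u\subseteq R_\tau$.
\end{itemize}
If $p=1$, these observations give $\Pi(P,K)=\Pi(P,K^+)$ and $\Phi(P,K)=\Phi(P,K^+)$, and we conclude by induction.

Assume that $p<1$, and let $Q$ be the law $P$ conditioned on the complement of $O$. It is a product law with one fewer undecided node. The induction hypothesis thus applies to both $(P,K^+)$ and $(Q,K)$. It suffices to prove $\Delta\Pi\le8\,\Delta\Phi$, where
\begin{align*}
\Delta\Pi&:=\Pi(P,K)-p\,\Pi(P,K^+)-(1-p)\,\Pi(Q,K),\\
\Delta\Phi&:=\Phi(P,K)-p\,\Phi(P,K^+)-(1-p)\,\Phi(Q,K).
\end{align*}
Put $\mu_\tau:=Q(H_\tau)$. By (a) and (b), $P(H_\tau)$ equals $\mu_\tau$ if $\tau$ is early, and $(1-p)\mu_\tau$ if $\tau$ is late. For early $\tau$, also put
\[
h_\tau:=P(E^+_\tau)=Q(E^+_\tau),\qquad B_\tau:=E^+_\tau\setminus E_\tau,\qquad d_\tau:=Q(B_\tau),\qquad w_\tau:=h_\tau+\frac1r.
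\]

\medskip\noindent\emph{The decrease in entropy.} By (b), late histories contribute nothing to $\Delta\Phi$. For early $\tau$, observation (a) gives $Q(E_\tau)=h_\tau-d_\tau$ and $P(E_\tau)=p\,h_\tau+(1-p)(h_\tau-d_\tau)$. By~\eqref{eq:phi}, we have $\phi''\le-1/w_\tau$ on $[h_\tau-d_\tau,h_\tau]$. Therefore
\begin{align}
\Delta\Phi&=\sum_{\tau\text{ early}}\mu_\tau\Big(\phi(P(E_\tau))-p\,\phi(h_\tau)-(1-p)\,\phi(h_\tau-d_\tau)\Big)\nonumber\\
&\ge\frac{p(1-p)}2\sum_{\tau\text{ early}}\mu_\tau\frac{d_\tau^2}{w_\tau}.\label{eq:entropy}
\end{align}

\medskip\noindent\emph{The decrease in overlap.} Consider a pair $\rho\prec\tau$ in $\T_K$. If both histories are early, then (a) gives
\[
P(E_\rho\cap E_\tau)=p\,P(E^+_\rho\cap E^+_\tau)+(1-p)\,Q(E_\rho\cap E_\tau),
\]
so the pair contributes nothing to $\Delta\Pi$. If both are late, then $P(E_\rho\cap E_\tau)=Q(E_\rho\cap E_\tau)$ and $P(H_\tau)=(1-p)\mu_\tau$, so again the pair contributes nothing.

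In the remaining case, $\rho$ is early and $\tau$ is late. The event $E^+_\rho\cap E_\tau$ does not depend on $N_u$, so
\[
P(E_\rho\cap E_\tau)=p\,Q(E^+_\rho\cap E_\tau)+(1-p)\,Q(E_\rho\cap E_\tau)=Q(E_\rho\cap E_\tau)+p\,Q(B_\rho\cap E_\tau).
\]
The pair thus contributes $p(1-p)\,\mu_\tau\,Q(B_\rho\cap E_\tau)$. Applying Lemma~\ref{lem:screen} to $Q$, we obtain
\begin{equation}\label{eq:overlap}
\Delta\Pi\le p(1-p)\sum_{\rho\text{ early}}d_\rho\sum_{\tau\text{ late},\ \tau\succ\rho}\mu_\tau\,Q(E_\tau).
\end{equation}

By Claim~\ref{cl:first}, the terms of the inner sum are the $Q$-probabilities of disjoint events. On each of them, the run visits $\rho$ and later visits a late history. Let $\eta\succeq\rho$ be the last early history of such a run. The round played at $\eta$ activates $u$ and no node of $K$, so $H_\eta\cap B_\eta$ occurs. Since $Q(H_\eta\cap B_\eta)=\mu_\eta d_\eta$, we get
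\begin{equation}\label{eq:late}
\sum_{\tau\text{ late},\ \tau\succ\rho}\mu_\tau\,Q(E_\tau)\le\sum_{\eta\text{ early},\ \eta\succeq\rho}\mu_\eta d_\eta.
\end{equation}

\medskip\noindent\emph{Comparison.} Fix an early $\rho$, and sum over the early histories $\tau\succeq\rho$. Claim~\ref{cl:first}, applied to $(P,K^+)$, gives $\sum\mu_\tau h_\tau\le\mu_\rho$. A run visits $r$ histories, so $\sum\mu_\tau/r\le\mu_\rho$. Hence Lemma~\ref{lem:hardy} applies to the tree of early histories, and
\[
\Delta\Pi\ \le\ p(1-p)\sum_{\rho\preceq\eta\text{ early}}\mu_\eta d_\rho d_\eta\ \le\ 4p(1-p)\sum_{\tau\text{ early}}\mu_\tau\frac{d_\tau^2}{w_\tau}\ \le\ 8\,\Delta\Phi.
\]
Here the first inequality combines~\eqref{eq:overlap} and~\eqref{eq:late}, and the last one is~\eqref{eq:entropy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both sides of~\eqref{eq:main} are averages over the random bits of $\pi$, so we may assume that $\pi$ is deterministic. Let $P$ be the law of $L$, let $K:=\{v\}$, and let $a:=\PP[v\in R(S_\pi,L)]$. We may assume that $a>0$. By Lemma~\ref{lem:key}, \eqref{eq:phi}, and Claim~\ref{cl:first},
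\[
\Pi(P,K)\le8\ln(r+1)\sum_{\tau\in\T_K}P(H_\tau)P(E_\tau(K))=8a\ln(r+1).
\]

Let $M$ be the number of histories $\tau\in\T_K$ such that the simulation on $L'$ visits $\tau$, the batch $A_\tau$ is kept, and $E_\tau(K)$ occurs in $L$. If $M>0$, then $v\in R(T_\varepsilon,L)$. The visited histories form a chain, and $L$, $L'$, and the choice of the kept rounds are independent. Therefore
\[
\E[M]=\varepsilon a\qquad\text{and}\qquad\E[M^2]=\varepsilon a+2\varepsilon^2\,\Pi(P,K)\le\varepsilon a\,\big(1+16\varepsilon\ln(r+1)\big).
\]
Now~\eqref{eq:main} follows from $\PP[M>0]\ge\E[M]^2/\E[M^2]$.

Finally, $T_1$ has the same distribution as $S_\pi$. If $\pi$ is feasible for $\F$, then $T_1\in\F$ almost surely, so $\E[\sigma(T_1)]\le OPT_N(G,\F)$. Summing~\eqref{eq:main} over $v$, with $\varepsilon=1$, gives the remaining statements.
\end{proof}

Since~\eqref{eq:main} holds for each node, the same bound applies when the nodes have non-negative weights. It also applies to constraints on the order of the seeds, because the replay can use the order of the simulation.

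\section{Adaptivity Gap for In-arborescences under Routing Constraints}\label{sec:lower}

An \emph{in-arborescence} is a rooted tree whose edges are all directed towards the root. We show that Theorem~\ref{thm:upper} is tight up to a constant factor even for these graphs.

\begin{theorem}\label{thm:lower}
For every integer $d\ge1$, there are an in-arborescence $G_d$ in the IC model with fewer than $(d+1)2^{d+1}$ nodes, and a routing constraint $\F_d$ of rank at most $2^d$, such that
\[
\frac{OPT_A(G_d,\F_d)}{OPT_N(G_d,\F_d)}\ge\frac d{112}.
\]
Hence $AG(k)=\Theta(\log k)$, and the largest gap on at most $n$ nodes is $\Theta(\log n)$.
\end{theorem}

Put $p:=2/3$ and $m:=d\,2^{d+1}$. Take a complete binary tree of depth $d$ with root $o$. Direct every edge towards $o$ and give it probability $p$. To obtain $G_d$, append to $o$ a directed path of $m$ new nodes whose edges have probability $1$.

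The metric comes from a road network which is a second copy of the binary tree. A road between depths $\ell-1$ and $\ell$ has length $p^\ell$. The depot is at the root, and each leaf of the first tree is located at the corresponding leaf of the road network. Every other node of $G_d$ is at the end of a separate road of length $3d$ from the depot. The travel budget is $4d$, so only leaves can be seeded.

For a set $S$ of leaves, let $n_\ell(S)$ be the number of nodes of depth $\ell$ whose subtree meets $S$, and put
\[
\len(S):=\sum_{\ell=1}^dp^\ell\,n_\ell(S).
\]
The shortest tour through $S$ has length $2\len(S)$. So $\F_d$ consists of the sets of leaves with $\len(S)\le2d$.

This budget pays for about $p^{-\ell}$ nodes at depth $\ell$. On a fixed subtree of that size, the live edges behave like a critical branching process, which survives $d$ generations with probability $O(1/d)$. An adaptive policy does better, because it opens a second branch only where the first has failed.

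\begin{lemma}\label{lem:adaptive}
Some policy that is feasible for $\F_d$ activates $o$ with probability at least $1/4$.
\end{lemma}
\begin{proof}
Define a procedure $\mathrm{Try}(w)$ as follows. If $w$ is a leaf, seed it. Otherwise, call $\mathrm{Try}$ on the first child of $w$, and then, if $w$ is still inactive, on the second child. We first analyze $\mathrm{Try}(o)$ without the budget.

When $\mathrm{Try}(w)$ is called, no node in the subtree of $w$ is active, so no edge leaving such a node has been observed. Let $\theta_j$ be the probability that a call at height $j$ activates its node. Then $\theta_0=1$ and $\theta_{j+1}=1-(1-p\theta_j)^2$. By induction, $\theta_j\ge3/4$ for all $j$.

It follows that each call at an internal node makes its second recursive call with conditional probability at most $1-3p/4=1/2$. Thus the final seed set $S$ satisfies $\E[n_\ell(S)]\le(3/2)^\ell=p^{-\ell}$, and so $\E[\len(S)]\le d$.

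Now stop the procedure just before the first seed that would make $\len$ exceed $2d$. The resulting policy is feasible. By Markov's inequality it is stopped with probability at most $1/2$, so it activates $o$ with probability at least $3/4-1/2$.
\end{proof}

Up to its constant, the next estimate follows from Lyons' theorem relating percolation on a tree to its effective conductance~\cite{Lyo92}. We give a direct proof.

\begin{lemma}\label{lem:static}
Every set $S\in\F_d$ activates $o$ with probability at most $27/d$.
\end{lemma}
\begin{proof}
Assume that $S\neq\emptyset$. Let $q_w$ be the probability that $S$ activates $w$, and put $g(x):=x+x^2/2$. For $x,y\in[0,1]$ we have
\[
g(x+y-xy)\le x+y-xy+\frac{(x+y)^2}2=g(x)+g(y),\qquad g(px)=p\Big(g(x)-\frac{x^2}6\Big).
\]
If $w$ has children $w_1$ and $w_2$, then $1-q_w=(1-pq_{w_1})(1-pq_{w_2})$. Therefore
\begin{equation}\label{eq:rec}
g(q_w)\le p\sum_{i=1}^2\Big(g(q_{w_i})-\frac{q_{w_i}^2}6\Big).
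\end{equation}
Let $V_\ell$ be the set of nodes of depth $\ell$ in the binary tree, and put
\[
Y_\ell:=p^\ell\sum_{w\in V_\ell}g(q_w)>0,\qquad b_\ell:=p^\ell\, n_\ell(S)>0.
\]
Only $n_\ell(S)$ nodes of $V_\ell$ have $q_w>0$, and $q_w\ge\frac23g(q_w)$. By~\eqref{eq:rec} and the Cauchy--Schwarz inequality,
\[
Y_\ell-Y_{\ell-1}\ \ge\ \frac{p^\ell}6\sum_{w\in V_\ell}q_w^2\ \ge\ \frac{p^\ell}{6\,n_\ell(S)}\Big(\sum_{w\in V_\ell}q_w\Big)^2\ \ge\ \frac{2\,Y_\ell^2}{27\,b_\ell}.
\]
Dividing by $Y_\ell Y_{\ell-1}\le Y_\ell^2$ gives $1/Y_{\ell-1}-1/Y_\ell\ge2/(27b_\ell)$. Summing over $\ell$, we get
\[
\frac1{q_o}\ \ge\ \frac1{Y_0}\ \ge\ \frac2{27}\sum_{\ell=1}^d\frac1{b_\ell}\ \ge\ \frac2{27}\cdot\frac{d^2}{\len(S)}\ \ge\ \frac d{27}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:adaptive}, $OPT_A(G_d,\F_d)\ge m/4$. The binary tree has fewer than $2^{d+1}=m/d$ nodes, so Lemma~\ref{lem:static} gives $OPT_N(G_d,\F_d)\le m/d+27m/d$. The ratio is therefore at least $d/112$. There are $2^d$ leaves and fewer than $(d+1)2^{d+1}$ nodes in total. The matching upper bounds follow from Theorem~\ref{thm:upper}, since every constraint has rank at most $n$.
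\end{proof}

Applying Theorem~\ref{thm:upper} to these instances also limits what can be done with few rounds.

\begin{corollary}\label{cor:rounds}
Every $r$-round policy $\pi$ that is feasible for $\F_d$ satisfies
\[
\sigma(\pi)\le\frac{112\,(1+16\ln(r+1))}{d}\,OPT_A(G_d,\F_d).
\]
Hence, for every fixed $\delta>0$, obtaining a $\delta$-fraction of the adaptive optimum on these instances requires $n^{\Omega(\delta)}$ rounds.
\end{corollary}

\section{Adaptivity Gap for Matroid Constraints}\label{sec:matroid}

In this section we apply Theorem~\ref{thm:upper} to constraints that allow rounding. The \emph{concave closure} of $\sigma$ at $x\in[0,1]^V$ is
\[
\sigma^+(x):=\max\big\{\E[\sigma(S)]\ :\ S\text{ is a random subset of $V$ with }\PP[i\in S]\le x_i\text{ for all }i\big\}.
\]

\begin{theorem}\label{thm:closure}
Let $\pi$ be a policy on an influence graph $G$, and let $x_i:=\PP[i\in S_\pi]$. Then $\sigma(\pi)\le1027\,\sigma^+(x)$. Consequently, if $\F$ is the family of independent sets of a matroid, then
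\[
OPT_A(G,\F)\le\frac{1027\,e}{e-1}\,OPT_N(G,\F).
\]
\end{theorem}

The idea is that a gap of $\Gamma$ yields a good policy with only $\Gamma$ rounds, and Theorem~\ref{thm:upper} turns this policy into a smaller gap. We use prices to keep track of the seeds spent along the way.

Fix prices $c\in\mathbb{R}_{\ge0}^V$, and write $c(S):=\sum_{i\in S}c_i$. For $U\subseteq V$, let $G[U]$ be the influence graph on $U$ with out-sets $N_u\cap U$, and let $\sigma_U$ be its spread. Given the observations of a policy whose current set of inactive nodes is $U$, the live-edge graph on $U$ is distributed as that of $G[U]$. Define the best adaptive profit as
\[
W_U:=\max_{\pi\text{ on }G[U]}\big(\sigma_U(\pi)-\E[c(S_\pi)]\big)\ \ge\ 0.
\]
Call a pair $(\Gamma,\lambda)$ of positive numbers \emph{valid} if, for every $U\subseteq V$, there is a random set $S_U\subseteq U$, independent of $L$, such that
\begin{equation}\label{eq:valid}
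\E[\sigma_U(S_U)]\ge\frac{W_U}\Gamma\qquad\text{and}\qquad\E[\sigma_U(S_U)]\ge\lambda\,\E[c(S_U)].
\end{equation}

\begin{lemma}\label{lem:step}
Let $(\Gamma,\lambda)$ be valid, with $\Gamma$ an integer. Let $\varepsilon\in(0,1]$ and $\gamma:=16\ln(\Gamma+1)$. Then the pair
\[
\Big(2\big(1/\varepsilon+\gamma\big),\ \frac\lambda{1+\varepsilon\gamma}\Big)
\]
is valid.
\end{lemma}
\begin{proof}
Fix $U$. We first show that, if a policy $\pi'$ on $G[U]$ leaves the random set $U'$ inactive, then
\begin{equation}\label{eq:residual}
W_U\le\sigma_U(\pi')+\E[W_{U'}].
\end{equation}
Run a policy $\pi^*$ that attains $W_U$ separately on the same live-edge graph, and condition on everything observed by $\pi'$. No live edge goes from $U\setminus U'$ to $U'$. So the nodes of $U'$ activated by $\pi^*$ are reached inside $U'$ from its seeds in $U'$.

A policy on $G[U']$ can imitate the choice of these seeds. Indeed, the out-sets of the nodes of $U\setminus U'$ are fixed by the conditioning. When a node $u\in U'$ is activated, the rest of $N_u$ can be sampled from its conditional law given $N_u\cap U'$. Thus the conditional expected profit of $\pi^*$ is at most $|U\setminus U'|+W_{U'}$, which proves~\eqref{eq:residual}.

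Now let $\pi$ be the $\Gamma$-round policy on $G[U]$ that, in each round, seeds a fresh sample of $S_{U'}$, where $U'$ is the current set of inactive nodes. Let $s_j$ be its spread after $j$ rounds. By~\eqref{eq:valid} and~\eqref{eq:residual}, we have $s_j-s_{j-1}\ge(W_U-s_{j-1})/\Gamma$. Hence
\[
s_\Gamma\ge\big(1-(1-1/\Gamma)^\Gamma\big)W_U\ge W_U/2.
\]
Summing the second inequality of~\eqref{eq:valid} over the rounds gives $s_\Gamma\ge\lambda\,\E[c(S_\pi)]$.

Let $T_\varepsilon$ be the $\varepsilon$-replay of $\pi$. By Theorem~\ref{thm:upper}, and since the batches of $\pi$ are disjoint,
\[
\E[\sigma_U(T_\varepsilon)]\ge\frac{s_\Gamma}{1/\varepsilon+\gamma}\qquad\text{and}\qquad\E[c(T_\varepsilon)]=\varepsilon\,\E[c(S_\pi)]\le\frac{\varepsilon s_\Gamma}\lambda.
\]
So $T_\varepsilon$ satisfies~\eqref{eq:valid} for the new pair.
\end{proof}

\begin{lemma}\label{lem:valid}
For all prices $c$, the pair $(1024,1/3)$ is valid.
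\end{lemma}
\begin{proof}
We first show that $(n,1)$ is valid. Let $S_U$ maximize $\sigma_U(S)-c(S)$ over $S\subseteq U$. The empty set shows that $\sigma_U(S_U)\ge c(S_U)$. We may assume that a policy attaining $W_U$ seeds only inactive nodes and has at most $n$ rounds. If it plays a batch $A$ when the inactive set is $U'$, then the expected profit of that round is
\[
\sigma_{U'}(A)-c(A)\le\sigma_U(A)-c(A)\le\sigma_U(S_U).
\]
Hence $W_U\le n\,\sigma_U(S_U)$, as required. It follows that $(2^j,1)$ is valid for all large $j$.

Suppose that $(2^j,\lambda)$ is valid with $j\ge11$, and put $\gamma:=16\ln(2^j+1)\le45j/4$. Apply Lemma~\ref{lem:step} with $1/\varepsilon:=2^{j-2}-\gamma\ge1$. The new pair is $(2^{j-1},\lambda')$, where
\[
\lambda'=\lambda\,(1-4\gamma\,2^{-j})\ge\lambda\,(1-45j\,2^{-j}).
\]
Repeat this step until the first coordinate is $2^{10}$. The second coordinate is then at least
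\[
1-45\sum_{j\ge11}j\,2^{-j}=1-\frac{45\cdot12}{1024}>\frac13.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
By linear programming duality, there are $z\in\mathbb{R}$ and $y\in\mathbb{R}^V_{\ge0}$ such that $\sigma(S)\le z+y(S)$ for all $S\subseteq V$, and $z+\sum_iy_ix_i=\sigma^+(x)$. Apply Lemma~\ref{lem:valid} with $c:=1027\,y$, and put $s:=\E[\sigma(S_V)]$. Then
\[
s\le z+\E[y(S_V)]\le z+\frac{3s}{1027},
\]
so $W_V\le1024\,s\le1027\,z$. Therefore
\[
\sigma(\pi)\le W_V+\E[c(S_\pi)]\le1027\Big(z+\sum_iy_ix_i\Big)=1027\,\sigma^+(x).
\]

If $\pi$ is feasible for a matroid, then $x$ lies in the matroid polytope. Let $F(x)$ be the expected spread of the set that contains each node $i$ independently with probability $x_i$. We use two standard facts on non-negative monotone submodular functions~\cite{Von07,CCPV11}. First, $F(x)\ge(1-1/e)\,\sigma^+(x)$. Second, for $x$ in the matroid polytope, some independent set has value at least $F(x)$. Together they give $OPT_N(G,\F)\ge(1-1/e)\,\sigma^+(x)$, which completes the proof.
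\end{proof}

\section{Future Works}\label{sec:future}

We have determined the order of $AG(k)$, but not its leading constant. For cardinality constraints, the constant of Theorem~\ref{thm:closure} is far from the lower bound $(3+\sqrt5)/2$ of~\cite{AH26}.

Our proof treats one target at a time, which is enough for objectives that add over the active nodes. We do not know whether the bound $O(\log k)$ holds for every monotone submodular function of the active set. Such a result would extend the theorems of~\cite{GNS17,BSZ19} to cascades for their whole class of objectives.

Finally, Theorem~\ref{thm:upper} converts non-adaptive approximation algorithms into approximations of the adaptive optimum at the price of a logarithmic factor. It would be interesting to find an efficient adaptive algorithm for routing constraints that avoids this extra factor. Corollary~\ref{cor:rounds} shows that no comparison with policies of subpolynomially many rounds can avoid it.

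\begin{thebibliography}{99}

\bibitem{AN16} A.~Asadpour and H.~Nazerzadeh. Maximizing stochastic monotone submodular functions. \emph{Management Science}, 62(8), 2016.

\bibitem{AH26} G.~de Azevedo and U.~Hennebelle. Adaptivity gaps for influence maximization: percolation and depletion. arXiv:2611.39973, 2026.

\bibitem{BBCL14} C.~Borgs, M.~Brautbar, J.~Chayes, and B.~Lucier. Maximizing social influence in nearly optimal time. In \emph{SODA}, 2014.

\bibitem{BSZ19} D.~Bradac, S.~Singla, and G.~Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In \emph{APPROX/RANDOM}, 2019. arXiv:1902.01461.

\bibitem{BDG72} D.~L.~Burkholder, B.~J.~Davis, and R.~F.~Gundy. Integral inequalities for convex functions of operators on martingales. In \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, volume~2, 1972.

\bibitem{CCPV11} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40(6), 2011.

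\bibitem{CP05} C.~Chekuri and M.~P\'al. A recursive greedy algorithm for walks in directed graphs. In \emph{FOCS}, 2005.

\bibitem{CP19} W.~Chen and B.~Peng. On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback. In \emph{ISAAC}, 2019. arXiv:1907.01707.

\bibitem{CPST20} W.~Chen, B.~Peng, G.~Schoenebeck, and B.~Tao. Adaptive greedy versus non-adaptive greedy for influence maximization. In \emph{AAAI}, 2020. arXiv:1911.08164.

\bibitem{DPV} G.~D'Angelo, D.~Poddar, and C.~Vinci. Better bounds on the adaptivity gap of influence maximization under full-adoption feedback. \emph{Artificial Intelligence}, 318, 2023. arXiv:2006.15374.

\bibitem{DR01} P.~Domingos and M.~Richardson. Mining the network value of customers. In \emph{KDD}, 2001.

\bibitem{EKM21} H.~Esfandiari, A.~Karbasi, and V.~Mirrokni. Adaptivity in adaptive submodularity. In \emph{COLT}, 2021. arXiv:1911.03620.

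\bibitem{GK11} D.~Golovin and A.~Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. \emph{Journal of Artificial Intelligence Research}, 42, 2011.

\bibitem{GNS16} A.~Gupta, V.~Nagarajan, and S.~Singla. Algorithms and adaptivity gaps for stochastic probing. In \emph{SODA}, 2016.

\bibitem{GNS17} A.~Gupta, V.~Nagarajan, and S.~Singla. Adaptivity gaps for stochastic probing: submodular and XOS functions. In \emph{SODA}, 2017. arXiv:1608.00673.

\bibitem{KKT03} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.

\bibitem{Kuu82} K.~Kuulasmaa. The spatial general epidemic and locally dependent random graphs. \emph{Journal of Applied Probability}, 19(4), 1982.

\bibitem{Lyo92} R.~Lyons. Random walks, capacity and percolation on trees. \emph{Annals of Probability}, 20(4), 1992.

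\bibitem{PC19} B.~Peng and W.~Chen. Adaptive influence maximization with myopic feedback. In \emph{NeurIPS}, 2019. arXiv:1905.11663.

\bibitem{Von07} J.~Vondr\'ak. \emph{Submodularity in Combinatorial Optimization}. PhD thesis, Charles University, Prague, 2007.

\bibitem{ZV16} H.~Zhang and Y.~Vorobeychik. Submodular optimization with routing constraints. In \emph{AAAI}, 2016.

\end{thebibliography}

\end{document}
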